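# A Derivative-Free Reweighting Method for Monotone Complementarity Equations with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $l_1$-regularized least squares problem, linear programs and matrix games all lead to the equation $\min\{z,Hz+c\}=0$ with $H+H^T$ positive semidefinite. Suppose that this equation in $n$ unknowns has a solution with at most $s$ nonzero entries, and that $H$, $c$ and this solution have norm at most $M$. We give a randomized method that, with high probability, reaches residual $\varepsilon$ after $O(s\log^6(nM/\varepsilon))$ products with $H$. The matrix need not be symmetric, and no product with $H^T$ is used. No uniqueness, nondegeneracy, restricted isometry or error bound is assumed. At inverse polynomial accuracy, $\Omega(s)$ products are necessary, and without monotonicity $\Omega(n/\log n)$ are necessary even for $s=2$. The upper bound counts products only: the remaining arithmetic and the memory are exponential in $s$, and the output need not be sparse.

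**Key words:** *sparse reconstruction, monotone linear complementarity problem, derivative-free method, matrix-vector complexity, linear programming*

**Mathematics Subject Classification:** *90C33, 65K05, 68Q25, 94A12*

## 1 Introduction

A sparse signal is commonly recovered from measurements $b\approx Ax$ by solving

$$\min_x\ f(x)=\tfrac12\|Ax-b\|^2+\mu\|x\|_1. \tag{1.1}$$

The substitution $x=u-v$ with $z=(u,v)\ge0$ gives a bound-constrained quadratic program [8]. Its optimality condition is the equation [18]

$$F(z)=\min\{z,Hz+c\}=0, \tag{1.2}$$

where

$$H=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\qquad c=\mu\mathbf 1+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix}.$$

Yu, Yan and Zhou [19] attack (1.2) with a conjugate gradient direction and the hyperplane projection of [15]. Their method is derivative-free: it sees $H$ only through products $Hv$, and it does not exploit symmetry. This suggests studying (1.2), with the same access, for every *monotone* matrix $H\in\mathbb R^{n\times n}$, meaning $H+H^T\succeq0$. In this generality (1.2) also contains linear programs and matrix games.

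The cost of such methods is measured in products. One can read all of $H$ with $n$ products. If the support of an $s$-sparse solution were known, $s$ products would suffice. We ask whether the mere existence of a sparse solution brings the cost down to about $s$.

The available results do not answer this question.

- Dimension-free bounds, such as those for FISTA [2] and the prox-method [13], are polynomial in $1/\varepsilon$. For general matrix games a polynomial dependence is unavoidable, even with randomization [17].
- Linear rates depend on an error bound constant [16] or on restricted eigenvalues [1]. Sparsity of a solution controls neither.
- Sketching methods [11, 14] exploit sparsity in regression, but they compress the design matrix from the left. Products with a transpose cannot be simulated in general: without them, halving the residual of an orthogonal linear system takes $n/2$ products [6].
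- For matrix games, Maiti et al. [12] compute the equilibria from $O(nk^5\operatorname{polylog}n)$ entries. There $k$ bounds the union of the supports of all optimal strategies, for both players.

We prove that one sparse solution is enough. If $H$ is monotone, (1.2) has an $s$-sparse solution, and the data and this solution have norm at most $M$, then $O(s\log^6(nM/\varepsilon))$ products give $\|F(z)\|\le\varepsilon$ with high probability (Theorem 2.7). The equation may also have dense solutions. We know of no earlier bound for this class that is polynomial in $s$ and $\log(nM/\varepsilon)$. As a consequence, a linear program with one sparse optimal solution can be solved with nearly $s$ products, whatever its dual solutions are. The method takes time exponential in $s$, so this is a result on oracle complexity.

The method keeps weights on a finite set of sparse candidates. The doubling of weights follows Clarkson [4] and Littlestone [10], and norms are estimated by Indyk's Cauchy sketch [9]. There are two new ingredients.

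1. Monotonicity lets us discard candidates until the symmetric part of $H$ is negligible on those that remain. On these candidates $-H$ can replace $H^T$.
2. This substitute transpose lets us reduce the infeasibility in all rows at once. The remaining relative error is absorbed by the reweighting.

Section 2 presents the method and its analysis. Section 3 gives applications and lower bounds, and Section 4 concludes.

## 2 Proposed Algorithm and Its Complexity

We use only the monotonicity of $w(z)=Hz+c$. The map $F$ need not be monotone, although this is asserted in [19, Lemma 2.2]. For scalar $A=\sqrt h$, its Jacobian is $\left[\begin{smallmatrix}h&-h\\0&1\end{smallmatrix}\right]$ on an open set, and the symmetric part of this matrix is indefinite when $h>4$.

Norms without a subscript are Euclidean or spectral, and $t_-=\max\{-t,0\}$. Until Theorem 2.7 we assume $\|H\|\le1$ and $\|c\|\le1$, so $\|w\|\le2$ on the unit ball. Put
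$$S=\tfrac12(H+H^T),\qquad \|v\|_S^2=\langle v,Hv\rangle\le\|v\|^2 .$$

Let $Y$ be a known set of $N$ nonnegative vectors of norm at most one. We assume that some unknown $y^*\in Y$ lies within distance $\eta\le10^{-8}$ of a solution $z^*$. The vector $w^*=w(z^*)$ is nonnegative and orthogonal to $z^*$. Therefore

$$\langle w(u),u-z^*\rangle=\|u-z^*\|_S^2+\langle w^*,u\rangle\ge0\qquad(u\ge0). \tag{2.1}$$

Let $p$ be a probability distribution on $Y$ with positive weights. For nonempty $U\subseteq Y$, let $E_U$ denote expectation under $p$ conditioned on $U$, and let $x=E_Uy$. Define

$$a(y)=\langle w(x),x-y\rangle,\qquad r(y)=E_U\,|\langle y-x,H(y'-x)\rangle|,$$

where the expectation is over $y'$. Finally, let $\alpha=E_U|a|$ and $\rho=E_Ur$. Note that $E_Ua=0$ and $r\le4$ on $Y$.

The first lemma shows that $\rho$ controls the symmetric part of $H$ on $U$. It also gives inequalities that $y^*$ must satisfy.

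**Lemma 2.1.** *(i) If $|\sigma(y)|\le1$ on $U$, then $\|E_U[\sigma(y)(y-x)]\|_S^2\le\rho$. Moreover, $E_U|\langle v,S(y-x)\rangle|\le\|v\|_S\sqrt\rho$ for every $v$.*

*(ii) We have $a(y^*)\ge-2\eta$, $\ \|z^*-x\|_S^2\le|a(y^*)|+2\eta$, and*
$$r(y^*)\le\alpha+18|a(y^*)|+\rho/16+38\eta .$$

*Proof.* (i) The squared seminorm equals $E[\sigma(y)\sigma(y')\langle y-x,H(y'-x)\rangle]\le\rho$, with $y,y'$ independent. For the second claim, take $\sigma(y)=\operatorname{sign}\langle v,S(y-x)\rangle$ and apply the Cauchy–Schwarz inequality for $S$.

(ii) By (2.1), $a(z^*)=\|z^*-x\|_S^2+\langle w^*,x\rangle$, and both terms are nonnegative. Since $a$ is 2-Lipschitz, the first two claims follow.

Next, $H^T=2S-H$ and $H(z^*-x)=w^*-w(x)$. Hence

$$\langle z^*-x,H(y'-x)\rangle=2\langle z^*-x,S(y'-x)\rangle-\langle w^*,y'-x\rangle-a(y').$$

Because $\langle w^*,y'\rangle\ge0$, we have $E_U|\langle w^*,y'-x\rangle|\le2\langle w^*,x\rangle\le2a(z^*)$. Together with (i), this gives

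$$r(z^*)\le2\sqrt{a(z^*)\rho}+2a(z^*)+\alpha\le\alpha+18a(z^*)+\rho/16 .$$

Both $r$ and $a$ are 2-Lipschitz, so the last claim follows. □

We estimate $l_1$ norms by the following standard device.

**Lemma 2.2** (Indyk [9]). *Fix a vector $v$ and $\delta,\beta\in(0,1/2)$. Let $\xi^1,\dots,\xi^k$ have independent standard Cauchy entries, with $k=\lceil C\delta^{-2}\log(1/\beta)\rceil$ for an absolute constant $C$. With probability at least $1-\beta$, the median of the numbers $|\langle\xi^j,v\rangle|$ lies between $(1-\delta)\|v\|_1$ and $(1+\delta)\|v\|_1$.*

Set

$$\kappa=90\sqrt\eta,\qquad K=\lceil\log_{3/2}(1/\kappa)\rceil,\qquad\delta=1/(16K).$$

Our substitute for $w(y)$ is

$$g(y)=w(x)-H^T(y-x)+e(y)\mathbf 1,\qquad e(y)=2\sqrt{|a(y)|+2\eta}+\eta. \tag{2.2}$$

The algorithm never computes $g(y)$. It uses only inner products

$$\langle v,g(y)\rangle=\langle v,w(x)\rangle-\langle Hv,y-x\rangle+e(y)\langle v,\mathbf 1\rangle, \tag{2.3}$$

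and one product $Hv$ gives these for all $y$.

Lemma 2.2 is applied in three ways, always with fresh random numbers. Estimates are marked by a hat. In each case, one Cauchy vector $\xi$ costs one product.

- **(E1)** Estimate $r(y)$ for all $y\in U$ with relative error $1/10$, using the products $H\,E_U[\xi_{y'}(y'-x)]$. Truncate the estimates at 4.
- **(E2)** Estimate $m_i(U)=\sum_{y\in U}p(y)|w_i(y)|$ for all $i$ with relative error $\delta$, using the vectors $\sum_{y\in U}\xi_yp(y)w(y)$.
- **(E3)** Given a set $I$ of rows and numbers $d_i>0$, estimate $\ell(y)=\sum_{i\in I}|g_i(y)|/d_i$ for all $y\in U$ with relative error $\delta$. Use (2.3) with $v_i=\xi_i/d_i$ on $I$ and $v_i=0$ elsewhere.

A call of (E2) is *good* if all $n$ estimates are accurate. A call of (E1) or (E3) is *good* if the estimate at $y^*$ is accurate and the inaccurate points have total weight at most $\eta p(U)$. By the union bound and Markov's inequality, conditionally on the past,

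$$\Pr(\text{a call is not good})\le(n+1+1/\eta)\beta. \tag{2.24}$$

We also write $\nu_i(U)=\sum_{y\in U}p(y)(w_i(y))_-$, which we estimate by
$$\hat\nu_i(U)=\tfrac12\Big(\hat m_i(U)-\sum_{y\in U}p(y)w_i(y)\Big).$$
The signed sums cost one more product.

**Reweighting Method for solving (1.2)**

**Data:** Set $q(y)=1$ for all $y\in Y$. Each round starts with $p=q/\sum_yq(y)$ and $U=Y$.

**Step 1 (symmetric part).** Compute $x$, $a$, $\alpha$, $\hat r$ and $\hat\rho=E_U\hat r$. If $\alpha+\hat\rho\le400\eta$, go to Step 2. Otherwise delete from $U$ every $y$ with

$$a(y)<-2\eta\quad\text{or}\quad\hat r(y)>T(y):=2\alpha+20|a(y)|+\hat\rho/10+43\eta .$$

If now $p(U)<1/2$, go to Step 4. Otherwise repeat Step 1.

**Step 2 (complementarity).** Put $U_0=U$, and keep $x,a,\alpha,\rho,g$ fixed for the rest of the round. With $u=(1-\sqrt\eta)x$, delete every $y$ with $\langle w(u),u-y\rangle<-2\eta$.

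**Step 3 (feasibility).** Put $d_i=\hat m_i(U_0)+\kappa/\delta$ and $I=\{1,\dots,n\}$. While $I\ne\emptyset$, do the following:

- (a) delete every $y$ with $\hat\ell(y)>(1+\delta)\sum_{i\in I}g_i(y)/d_i$;
- (b) remove from $I$ every $i$ with $\hat\nu_i(U)\le6\delta d_i$.

**Step 4 (reweighting).** Double $q(y)$ for $y\in U$. Call the round *heavy* if $p(U)\ge1/2$, and *light* otherwise. If the last $K$ rounds were all heavy, return $\sum_yq(y)y/\sum_yq(y)$. Otherwise start a new round.

Deletions last for one round only. In the next three lemmas we assume that all calls are good. We first show that Step 1 ends quickly.

**Lemma 2.3.** *Step 1 never deletes $y^*$ and is repeated $O(\log(1/\eta))$ times. If it exits to Step 2, then $\alpha+\rho\le450\eta$.*

*Proof.* A good call gives

$$|\hat\rho-\rho|\le\rho/10+4\eta. \tag{2.4}$$

This proves the last assertion. By Lemma 2.1(ii) and (2.4), we have $a(y^*)\ge-2\eta$ and

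$$\hat r(y^*)\le1.1\Big(\alpha+18|a(y^*)|+\frac{\hat\rho+4\eta}{16\cdot0.9}+38\eta\Big)\le T(y^*).$$

So $y^*$ is not deleted.

To count the repetitions, consider the potential

$$\Phi(U)=\sum_{y_1,y_2,y_3\in U}p(y_1)p(y_2)p(y_3)\,|\langle w(y_3),y_1-y_2\rangle| .$$

Put $D(y)=E_U|\langle w(y_3),y-y_2\rangle|$, with $y_2,y_3$ independent. Then $\Phi(U)=p(U)^3E_UD$. We have

$$\langle w(y_3),y-x\rangle=-a(y)+\langle y-x,H(y_3-x)\rangle .$$

Jensen's inequality, first in $y_2$ and then in $y_3$, gives $D\ge r-|a|$ and $D\ge|a|$. The triangle inequality gives an upper bound for $E_UD$. Altogether,

$$D\ge|a|,\qquad 2D\ge r,\qquad E_UD\le2(\alpha+\rho). \tag{2.5}$$

Suppose that a deletion takes place. By (2.4), $\alpha+\rho>360\eta$. Let $X$ be the deleted set and $\lambda=E_U[1_XD]$. Discarding the terms with $y_1\in X$ shows that $\Phi$ decreases by at least $p(U)^3\lambda$.

Since $E_Ua=0$, the negative part of $a$ has mean $\alpha/2$. The first deletion rule and (2.5) therefore give

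$$\lambda\ge\alpha/2-2\eta. \tag{2.6}$$

A surviving point with an accurate estimate satisfies $r\le T/0.9$. Hence, by (2.4),

$$E_U[1_{U\setminus X}\,r]\le E_UT/0.9+4\eta\le25\alpha+\rho/8+53\eta .$$

By (2.5), it follows that $2\lambda\ge7\rho/8-25\alpha-53\eta$. Combining this with (2.6) yields

$$\alpha+\rho\le62\lambda+179\eta .$$

As $\alpha+\rho>360\eta$, we get $\alpha+\rho\le124\lambda$, and so $E_UD\le248\lambda$. Thus each deletion multiplies $\Phi$ by at most $1-1/248$.

Initially $\Phi\le4$. Before each deletion $p(U)\ge1/2$, so (2.5) gives $\Phi\ge(\alpha+\rho)/24\ge15\eta$. The bound on the number of repetitions follows. □

The next lemma controls the complementarity gap.

**Lemma 2.4.** *Step 2 does not delete $y^*$. If $U$ is any subset of its survivors with $p(U)\ge1/2$, then $x'=E_Uy$ satisfies $\langle x',w(x')\rangle\le41\kappa$.*

*Proof.* The first claim follows from (2.1) and $\|w(u)\|\le2$.

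Put $\tau=\sqrt\eta$. Since $p(U)\ge p(U_0)/2$, Lemma 2.1(i) gives $\|x-x'\|_S^2\le4\rho$. Also,

$$\langle w(x'),x-x'\rangle=E_Ua-\|x-x'\|_S^2\le2\alpha .$$

Average the test of Step 2 over $U$, and use $u-x'=(1-\tau)(x-x')-\tau x'$. This gives

$$-2\eta\le\langle w(x'),u-x'\rangle+\|u-x'\|_S^2\le2\alpha-\tau\langle x',w(x')\rangle+8\rho+2\tau^2 .$$

By Lemma 2.3, $\langle x',w(x')\rangle\le3604\sqrt\eta\le41\kappa$. □

We now show that Step 3 makes the negative mass small in every row.

**Lemma 2.5.** *Step 3 does not delete $y^*$ and ends after at most $1+\log_2n$ passes. Its final set $U$ satisfies*

$$\nu_i(U)\le8\delta\,m_i(Y)+7\kappa\qquad(i=1,\dots,n). \tag{2.7}$$

*Proof.* We need two properties of $g$. First,

$$w(x)-H^T(z^*-x)=w^*-2S(z^*-x).$$

By Lemma 2.1(ii), $\|2S(z^*-x)\|\le2\|z^*-x\|_S\le e(y^*)-\eta$. Replacing $z^*$ by $y^*$ changes each coordinate of the left side by at most $\eta$. Hence $g(y^*)\ge0$, and $y^*$ passes every test (a).

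Second, $g(y)-w(y)=-2S(y-x)+e(y)\mathbf 1$. Lemmas 2.1(i) and 2.3 and Jensen's inequality give, for every $i$,

$$\sum_{y\in U_0}p(y)|g_i(y)-w_i(y)|\le2\sqrt\rho+2\sqrt{\alpha+2\eta}+\eta\le\kappa. \tag{2.8}$$

Since $\delta\le1/10$, we also have $m_i(U_0)+\kappa\le\frac{10}9d_i$ and $\kappa\le\delta d_i$.

Consider one pass, and let $U$ be the set left by (a). If $y\in U$ has an accurate estimate, then

$$(1-\delta)\ell(y)\le(1+\delta)\sum_{i\in I}g_i(y)/d_i,\qquad\text{so}\qquad\sum_{i\in I}(g_i(y))_-/d_i\le\delta\,\ell(y).$$

By (2.8), $\sum_{y\in U}p(y)\ell(y)\le\frac{10}9|I|$.

The inaccurate points have weight at most $\eta$, and $|g_i|\le9$ on $Y$. Their weighted contribution to $\sum_{i\in I}(g_i)_-/d_i$ is therefore at most $9\eta\delta|I|/\kappa\le\delta|I|/10$. Using (2.8) once more to pass from $g$ to $w$, we obtain

$$\sum_{i\in I}\frac{\nu_i(U)}{d_i}\le\Big(\frac{10}9+\frac1{10}+1\Big)\delta|I|<\frac52\,\delta|I| .$$

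So more than half of the rows in $I$ have $\nu_i(U)\le5\delta d_i$.

The error of $\hat\nu_i(U)$ is at most $\delta m_i(U)/2\le\delta d_i$. Hence (b) removes all these rows, which bounds the number of passes. Every removed row satisfies

$$\nu_i(U)\le7\delta d_i\le8\delta m_i(Y)+7\kappa .$$

Later deletions can only decrease $\nu_i(U)$, and (2.7) follows. □

We can now analyze the whole method. The following theorem holds for any candidate set, sparse or not.

**Theorem 2.6.** *Let $H$ be monotone, with $\|H\|\le1$ and $\|c\|\le1$. Let $Y$ be a known set of $N$ nonnegative vectors in the unit ball, one of which is within $\eta\le10^{-8}$ of a solution of (1.2). Let $\theta\in(0,1/2]$ and $\Lambda=\log\big(n\log(4N)/(\eta\theta)\big)$. For a suitable $\beta$, with probability at least $1-\theta$, the method uses $O(\Lambda^5\log(2N))$ products with $H$ and returns $z\in\operatorname{conv}Y$ with*

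$$w(z)\ge-43\kappa\mathbf 1,\qquad\langle z,w(z)\rangle\le43\kappa .$$

*Proof.* Assume first that all calls are good. Then $y^*\in U$ at the end of every round, so Step 4 multiplies $p(y^*)$ by $2/(1+p(U))$. This factor is at least 1, and it is at least $4/3$ in a light round. Initially $p(y^*)=1/N$. Hence there are at most $\log_{4/3}N$ light rounds, and the method stops within $K(1+\log_{4/3}N)$ rounds.

Consider the last $K$ rounds, which are heavy. Denote the successive weights by $q_0,\dots,q_K$, their totals by $Z_0,\dots,Z_K$, and the final sets by $U_0',\dots,U_{K-1}'$. Then

$$q_K=q_0+\sum_{t<K}q_t1_{U_t'},\qquad Z_{t+1}\ge\tfrac32Z_t. \tag{2.9}$$

In particular, $Z_0\le\kappa Z_K$ and $\sum_{t<K}Z_t\le2Z_K$.

Fix a row $i$, and put $P=\sum_yq_K(y)|w_i(y)|$ and $P_-=\sum_yq_K(y)(w_i(y))_-$. Multiply (2.7) for round $t$ by $Z_t$, and sum over $t$. Since $q_t\le q_K$, (2.9) gives

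$$P_-\le2Z_0+8\delta KP+14\kappa Z_K\le P/2+16\kappa Z_K .$$

Therefore $w_i(z)=(P-2P_-)/Z_K\ge-32\kappa$.

By (2.9), $z$ is a convex combination of the mean of $q_0$, with coefficient at most $\kappa$, and the means of the sets $U_t'$ in their respective rounds. The function $z\mapsto\langle z,w(z)\rangle$ is convex and is at most 2 on the unit ball. Lemma 2.4 now gives $\langle z,w(z)\rangle\le2\kappa+41\kappa$.

It remains to count products. As long as all calls are good, their number is at most

$$B=O\big(K\log(2N)\,[\log(1/\eta)+\log(2n)]\big).$$

Take $\beta=\theta/\big(B(n+1+1/\eta)\big)$, and abort if the method asks for more than $B$ calls or if $U$ becomes empty. By (2.24), all calls are good with probability at least $1-\theta$. Each call costs $O(K^2\log(1/\beta))=O(\Lambda^3)$ products, and the other operations need $O(1)$ products per call. Since $B=O(\Lambda^2\log(2N))$, the proof is complete. □

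Taking for $Y$ a grid of sparse vectors gives the main result.

**Theorem 2.7.** *Let $H\in\mathbb R^{n\times n}$ be monotone and $\varepsilon,\theta\in(0,1/2]$. Let $s\ge1$ and $M\ge1$ be given. Suppose that $\|H\|,\|c\|\le M$ and that (1.2) has a solution with at most $s$ nonzero entries and norm at most $M$. Then*

$$O\Big(s\log^6\frac{nM}{\varepsilon\theta}\Big)$$

*products with $H$ suffice to find, with probability at least $1-\theta$, a point $z\ge0$ with*

$$\|F(z)\|\le\varepsilon,\qquad Hz+c\ge-\varepsilon\mathbf 1,\qquad\langle z,Hz+c\rangle\le\varepsilon .$$

*Proof.* Replace $(H,c,z)$ by $(H/M,\ c/M^2,\ z/M)$. Put $\varepsilon'=\varepsilon^2/(3nM^4)$ and $\eta=(\varepsilon'/3870)^2$, so that $43\kappa=\varepsilon'$.

Let $Y$ consist of the nonnegative $s$-sparse vectors in the unit ball whose entries are multiples of $\eta/\sqrt s$. Rounding the sparse solution down gives a suitable $y^*$, and $N\le\big(n(1+\sqrt s/\eta)\big)^s$. Theorem 2.6 then gives the stated number of products and a point with $w\ge-\varepsilon'\mathbf 1$ and $\langle z,w\rangle\le\varepsilon'$.

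For $z_i\ge0$ we have $\min\{z_i,w_i\}^2\le z_i\max\{w_i,0\}+(w_i)_-^2$. Hence the scaled residual satisfies

$$\|F(z)\|^2\le\varepsilon'(1+\sqrt n)+n\varepsilon'^2\le3n\varepsilon'.$$

Undoing the scaling multiplies the residual and the infeasibility by at most $M^2$, and the gap by $M^3$. □

**Remark 2.8.** The products can be obtained from values of $F$ alone. Scale $H$ and $c$ by a common factor so that the absolute row sums of $H$ are at most $1/2$. This leaves the solutions unchanged. For $t\ge3\|v\|_\infty+2\|c\|_\infty$, the minimum in (1.2) is attained by its second argument at both $v+t\mathbf 1$ and $t\mathbf 1$. Thus $Hv=F(v+t\mathbf 1)-F(t\mathbf 1)$.

## 3 Applications and Lower Bounds

We first return to sparse reconstruction. Here and below, $\varepsilon,\theta\in(0,1/2]$, and $s$ and $M\ge1$ are given.

**Corollary 3.1.** *Suppose that (1.1), in $n$ variables, has an $s$-sparse minimizer $x^*$, and that $\|A\|,\|b\|,\mu,\|x^*\|\le M$. With probability at least $1-\theta$, a point with $f(x)-f(x^*)\le\varepsilon$ can be found using $O(s\log^6(nM/(\varepsilon\theta)))$ products with $A$ and $A^T$.*

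*Proof.* The positive and negative parts of $x^*$ form an $s$-sparse solution $z^*$ of (1.2). The norms of $H$ and $c$ are polynomial in $n$ and $M$. Apply Theorem 2.7 with accuracy $\varepsilon_1=\varepsilon/(1+\sqrt nM)$, and write the output as $z=(u,v)$. Convexity of the quadratic program gives

$$f(u-v)-f(x^*)\le\langle w(z),z-z^*\rangle\le\varepsilon_1(1+\|z^*\|_1)\le\varepsilon .\qquad□$$

The next application uses a nonsymmetric $H$. It also uses the fact that Theorem 2.7 allows additional dense solutions.

**Corollary 3.2.** *Let $G\in\mathbb R^{m\times n}$. Suppose that the linear program*

$$\min\{\langle k,x\rangle:\ Gx\ge h,\ x\ge0\}$$

*has an $s$-sparse optimal solution $x^*$, and that $\|G\|,\|h\|,\|k\|,\|x^*\|\le M$. With probability at least $1-\theta$, one can find $x\ge0$ with*

$$Gx\ge h-\varepsilon\mathbf 1,\qquad\langle k,x\rangle\le\langle k,x^*\rangle+\varepsilon,$$

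*using $O(s\log^7((m+n)M/(\varepsilon\theta)))$ products with $G$ and $G^T$.*

*Proof.* For a threshold $t$, append the constraint $-\langle k,x\rangle\ge-t$ to obtain a system $G_tx\ge h_t$. Put

$$H=\begin{bmatrix}0&-G_t^T\\G_t&0\end{bmatrix},\qquad c=\begin{bmatrix}0\\-h_t\end{bmatrix}.$$

This matrix is monotone. If $t\ge\langle k,x^*\rangle$, then $(x^*,0)$ is an $s$-sparse solution of (1.2).

Run the method with accuracy $\varepsilon/2$. Accept $t$ if it returns a point whose first block satisfies $G_tx\ge h_t-\frac\varepsilon2\mathbf 1$. Start with $t=M^2$, and bisect $[-M^2,M^2]$ down to length $\varepsilon/2$, dividing the failure probability among the $O(\log(M/\varepsilon))$ runs.

With probability at least $1-\theta$, no threshold $t\ge\langle k,x^*\rangle$ is rejected. The final accepted threshold is then at most $\langle k,x^*\rangle+\varepsilon/2$, and its point is the required one. □

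Corollary 3.2 covers basis pursuit and the Dantzig selector whenever they have a sparse optimal solution. It also covers the computation of a nearly optimal strategy in a matrix game, for a player who has one optimal strategy of small support.

We now show that the dependence on $s$ in Theorem 2.7 is optimal up to logarithmic factors. This is a variant of a known bound. The proof adapts the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [3].

**Proposition 3.3.** *There is a constant $c_0>0$ with the following property. For all sufficiently large $s$, all $n\ge2s$, $M=1$ and $\varepsilon\le c_0s^{-3}$, every randomized method that reaches $\|F(z)\|\le\varepsilon$ with probability $2/3$ on the class of Theorem 2.7 needs at least $c_0s$ products. This holds even for symmetric $H$.*

*Proof.* Let $W=X^TX$, where $X$ is an $s\times s$ standard Gaussian matrix. For a small constant $\gamma>0$ and large $s$, the event
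$$(\gamma/s)I\preceq W\preceq9sI$$
has probability at least $0.9$ [5, 7]. Put

$$G=\frac W{18s},\qquad\lambda=\frac\gamma{18s^2},\qquad H=\begin{bmatrix}G&-G\\-G&G\end{bmatrix},\qquad c=\lambda\begin{bmatrix}-e_1\\e_1\end{bmatrix},$$

and pad with zeros to size $n$. On this event the instance belongs to the class, because the positive and negative parts of $\lambda G^{-1}e_1$ form a solution.

A point $(u,v)$ with residual at most $\varepsilon$ satisfies $\|G(u-v)-\lambda e_1\|\le\varepsilon$. It thus yields $x$ with $\|Wx-e_1\|\le\varepsilon/\lambda$. Fix the random choices of the method. Count $x$ as a last query, and assume without loss of generality that the queries to $W$ are orthonormal.

After $j$ queries, eliminate their span from the system $Wx=e_1$. Let $W_j$ be the Schur complement and $\zeta_j$ the reduced right-hand side. By the Bartlett decomposition and induction, $W_j$ is, given the past, a square Wishart matrix of size $m=s-j$. If $v$ is the next query, then

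$$\zeta_{j+1}=\big(\zeta_j-\langle\zeta_j,v\rangle v\big)-\langle\zeta_j,v\rangle\,\omega/\chi .$$

Here $\omega$ is standard Gaussian in the $m-1$ remaining directions, and $\chi^2$ is an independent chi-square variable with $m$ degrees of freedom.

With $t=\langle\zeta_j,v\rangle/\|\zeta_j\|$, the ratio $\|\zeta_{j+1}\|^2/\|\zeta_j\|^2$ is distributed as

$$1+t^2\big(\|\omega\|^2/\chi^2-1\big)-2t\sqrt{1-t^2}\,\omega_1/\chi .$$

Its mean is at least 1, and its second moment is $1+O(1/m)$. So for $j\le s/2$ we have $E\|\zeta_j\|^2\ge1$ and $E\|\zeta_j\|^4\le e^{O(j/s)}$. If $j/s$ is at most a small constant, then $E(\|\zeta_j\|^2-1)^2\le0.01$. Hence $\|\zeta_j\|^2\ge1/2$ with probability at least $0.96$.

When both events occur, every $x$ in the span of the queries satisfies

$$\|Wx-e_1\|^2\ge\lambda_{\min}(W)\,\langle\zeta_j,W_j^{-1}\zeta_j\rangle\ge\frac\gamma{18s^2}.$$

This exceeds $(\varepsilon/\lambda)^2$ if $c_0$ is small. The method therefore succeeds on a valid instance with probability at most $0.04$, whereas its guarantee requires at least $0.6$. □

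Finally, the monotonicity assumption cannot simply be dropped.

**Proposition 3.4.** *If $H$ may be an arbitrary matrix, then for $s=2$, $M=n^2$ and $\varepsilon=1/(20n)$, every randomized method that reaches $\|F(z)\|\le\varepsilon$ with probability $2/3$ needs $\Omega(n/\log n)$ products with $H$.*

*Proof.* Let $\Gamma$ be a standard Gaussian matrix of size $n-1$, let $j$ be a uniformly random index, and put $m=10\sqrt{\log n}$. Define

$$B=m\mathbf 1\mathbf 1^T+\Gamma-2m\,e_je_j^T,\qquad H=\begin{bmatrix}B&\mathbf 1\\\mathbf 1^T&0\end{bmatrix},\qquad c=\begin{bmatrix}0\\-1\end{bmatrix}.$$

With probability $1-o(1)$, all entries of $\Gamma$ have modulus at most $m/2$. Then $(e_j,-B_{jj})$ is a 2-sparse solution, and the norm bounds hold for large $n$.

If $(x,t)$ has residual at most $\varepsilon$, then all its entries are at least $-\varepsilon$, and $\langle\mathbf 1,x\rangle\ge1-\varepsilon$. For $i\ne j$,

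$$(Bx)_i+t\ge\tfrac m2(1-\varepsilon)-\tfrac{3m}2n\varepsilon-\varepsilon>\varepsilon ,$$

so $|x_i|\le\varepsilon$. Hence $x_j$ is the largest entry of $x$, and the method identifies $j$.

Fix the random choices of the method, and take its queries $v^1,\dots,v^k$ to $B$ orthonormal. Let $P_j$ be the law of the answers. Let $P_0$ be their law when the term $2me_je_j^T$ is omitted. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_j)=2m^2\,E_{P_0}\sum_l(v^l_j)^2,$$

whose average over $j$ is $2m^2k/(n-1)$. By Pinsker's inequality, $j$ is identified with probability at most $1/(n-1)+m\sqrt{k/(n-1)}$. Thus $k=\Omega(n/\log n)$. □

## 4 Concluding Remark

For monotone $H$, polynomially bounded data and solution, and sufficiently small inverse polynomial accuracy, the randomized number of products needed to solve (1.2) equals the sparsity of a solution, up to logarithmic factors. The access used by derivative-free methods is enough to attain this bound.

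Our method is not a practical solver, since it stores and updates $(nM/\varepsilon)^{O(s)}$ weights. We do not know whether a comparable number of products can be achieved with polynomial arithmetic. We also do not know whether the dependence on $\log(1/\varepsilon)$ can be removed, or whether the result extends to $P$-matrices.
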